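# The Sample Complexity of Gaussianization: Converting Data into Gaussian Random Designs at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussianizer takes $N$ independent samples from an unknown distribution on $\mathbb R^d$ and returns $n$ vectors that are close, in total variation distance, to independent Gaussians with the same unknown covariance. We determine how large $N$ must be, for all $n\ge d$. For data that are log-concave or satisfy the Hanson–Wright inequality, the answer is $\tilde\Theta(n+d\sqrt n)$. For data that are only sub-gaussian, it is $\tilde\Theta(nd)$. The upper bounds are attained in polynomial time, with polylogarithmic dependence on the accuracy. Once $n$ exceeds $d^2$ by a polylogarithmic factor, the optimal ratio $N/n$ converges to an explicit kurtosis parameter.

The lower bound $\Omega(d\sqrt n)$ holds for every algorithm, even when the data are strongly log-concave and the Hessian of their log-density is nearly constant. In particular, a Gaussian design with $n\asymp d$ rows costs $\tilde\Theta(d^{3/2})$ samples. The lower bound rests on a second-order fingerprinting argument, and the algorithm on an exact version of the delta method for matrix functions.

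## 1 Introduction

Much of what is known exactly in multivariate statistics is known for Gaussian data. When $x_1,\dots,x_n$ are drawn from $\mathcal N(0,\Sigma)$, regression coefficients, partial correlations and sample eigenvalues have explicit laws. Real data are seldom Gaussian, but they are often plentiful. Dereziński [10] proposed to spend this surplus on making the data better behaved, and called the effect Algorithmic Gaussianization. He showed that a randomly signed average of $\tilde O(d)$ suitably bounded samples is close, in total variation, to a vector satisfying the Hanson–Wright inequality. Thus $\tilde O(nd)$ samples buy a sub-gaussian design with $n$ rows.

Such a design inherits Gaussian tail bounds, but not Gaussian laws. Moreover, the lower bound in [10] applies only to sparse averaging, so it leaves open whether the factor $d$ must be paid. We study the underlying question: *how many samples from an unknown distribution does it take to produce $n$ Gaussian samples with the same covariance?*

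Least squares shows what such a conversion achieves. Let $(a,b)$ be a random covariate and response, and let
$$w^*=\arg\min_w L(w),\qquad L(w)=\mathbb E\,(a^\top w-b)^2 .$$
The covariates may be discrete, the response nonlinear and the noise heteroscedastic. A Gaussian pair with the same second moments has the same loss $L$, and it obeys a well-specified linear model with independent noise. So the conversion erases the misspecification and keeps the target. It must do this without knowing $\Sigma$. The obvious method, sampling from a Gaussian with the empirical covariance, is justified by Pinsker's inequality only when $N\gg nd^2$.

We show that for concentrated data and $n\ge d$, the optimal number of samples is
$$\text{(Theorems 1 and 2)}\qquad N=\tilde\Theta\big(n+d\sqrt n\big).$$
This has two consequences.

- For $n\gg d^2$, Gaussianization costs only a constant factor, and we identify that constant. This starts well before the central limit theorem for the sample covariance holds in total variation, which takes $d^3$ samples.
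- For $n\ll d^2$, the overhead diverges, even if the data are nearly Gaussian to begin with. Hence universality phenomena in the proportional regime $N\asymp n\asymp d$ cannot be explained by a distribution-free total variation reduction to Gaussian data.

The second fact is not a difficulty of estimation. The covariance of our hard distributions can be estimated at the Gaussian rate. The obstruction is that a Gaussianizer has to retain the covariance of its input while forgetting everything else about the distribution.

## 2 Main result: The exchange rate between data and Gaussian samples

For a distribution $P$ on $\mathbb R^d$ and $x\sim P$, write $\Sigma_P=\mathbb E[xx^\top]$, which is the covariance when the data are centered. We assume $\Sigma_P\succ0$ and call $z=\Sigma_P^{-1/2}x$ the whitened vector. The letters $C,c$ denote positive absolute constants.

**Definition 1 (Gaussianizer).** An $(N,n,\delta)$-Gaussianizer for a class $\mathcal P$ is a randomized map $\mathcal A:\mathbb R^{N\times d}\to\mathbb R^{n\times d}$ such that
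$$d_{\rm tv}\big(\mathcal A(X),\ \mathcal N(0,\Sigma_P)^{\otimes n}\big)\le\delta\qquad\text{for all }P\in\mathcal P\text{ and }X\sim P^{\otimes N}.$$
The least $N$ for which one exists is denoted $N^*(\mathcal P,n,\delta)$.

Our upper bound depends on two parameters of the data.

**Definition 2.** For $\kappa\ge1$ and $M\ge\sqrt d$, the class $\mathcal P(\kappa,M)$ consists of the distributions satisfying
$$\mathrm{Var}(z^\top Bz)\le2\kappa\|B\|_F^2\ \text{ for all symmetric }B,\qquad \Pr\{\|z\|>Mt\}\le2e^{-t}\ \text{ for all }t>0 .$$

The parameter $\kappa$ is a multivariate kurtosis, normalized to equal $1$ for a Gaussian. We assume no density and no independence between coordinates.

**Theorem 1 (Main result).** *Let $n\ge d$ and $\epsilon,\delta\in(0,1/2]$. The class $\mathcal P(\kappa,M)$ has a polynomial-time $(N,n,\delta)$-Gaussianizer with*
$$N\le(1+\epsilon)\,\kappa n+\frac{C}{\epsilon^{3}}\big(M^2\sqrt n+\kappa d\big)\log^7\frac{\kappa Mn}{\epsilon\delta}.$$

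**Remark 1.** The following centered isotropic vectors all have $M=O(\sqrt d)$. Details are in Section 5.1 and Appendix E.

1. Vectors satisfying the Hanson–Wright inequality have $\kappa=O(1)$.
2. Log-concave vectors, and vectors with Euclidean concentration, have $\kappa=O(\log 2d)$.
3. Sub-gaussian vectors have $\kappa=O(d)$.

We next show that the term $d\sqrt n$ cannot be avoided, even on a very small class. Let $\mathcal G_\alpha$ be the class of symmetric distributions whose whitened vector has density $e^{-V}$ on a convex support, with
$$(1-\alpha)I\preceq\nabla^2V\preceq(1+\alpha)I .$$
We call these distributions *nearly Gaussian*.

**Theorem 2 (Lower bound).** *For $\alpha\in(0,1/3]$ and $\beta\in(0,1)$ there is $d_0$ such that, whenever $d_0\le d\le n\le d^2$,*
$$N^*(\mathcal G_\alpha,\,n,\,1-\beta)\ \ge\ c\,\alpha\beta^4\,d\sqrt n .$$

**Remark 2.** The bound loses no logarithmic factor, and it applies even at total variation error $0.99$. The proof uses only that the output passes one efficiently computable test, built from its least squares coefficients. So computational indistinguishability is no cheaper than statistical indistinguishability.

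For $n\ge d^2$ we have $d\sqrt n\le n$, and two-point arguments supply the remaining lower bounds.

**Proposition 3.**

*(a) If $M\ge C\sqrt{d+\kappa}$, then $N^*(\mathcal P(\kappa,M),n,\delta)\ge(1-C\delta-C/\sqrt n)\,\kappa n$.*

*(b) Let $\delta\le1/4$ and $nd\ge C$. Then $N^*\ge cn$ for the class of centered Gaussians, and $N^*\ge cnd$ for the class of distributions whose whitened vector is $C$-sub-gaussian.*

Together, these results settle the sample complexity at every level of the concentration hierarchy of [10].

**Corollary 4.** *Let $n\ge d\ge C$ and $\delta\le1/4$. Fix the concentration constant of each class at a sufficiently large absolute value. Then, with $\tilde\Theta$ hiding powers of $\log(n/\delta)$:*

| Class of whitened vectors | $N^*$ |
|---|---|
| Gaussian | $\Theta(n)$ |
| Nearly Gaussian ($\mathcal G_{1/3}$), or log-concave | $\tilde\Theta(n+d\sqrt n)$ |
| Lipschitz, convex or Euclidean concentration, or Hanson–Wright | $\tilde\Theta(n+d\sqrt n)$ |
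| Sub-gaussian (linear concentration) | $\tilde\Theta(nd)$ |

They also give the limiting exchange rate and the point at which it sets in.

**Corollary 5.** *Fix $\kappa\ge3$, and take $M=C\sqrt{d+\kappa}$ and $\delta=1/n$. As $d\to\infty$,*
$$\frac{N^*(\mathcal P(\kappa,M),n,\delta)}{n}\ \longrightarrow\ \begin{cases}\infty&\text{if } d\le n=o(d^2),\\ \kappa&\text{if } n\ge d^2\log^{15}d.\end{cases}$$

**Proof sketch of Theorem 2.** The hard data are pairs $(u,v)$ with $v=\Theta u+r$. Given $u$, the noise $r$ is Gaussian with covariance $I+J[uu^\top]$, where $J$ is a random linear map with about $d^4$ parameters. Let $W$ be $\sqrt n$ times the error of the least squares estimate of $\Theta$ computed from the *output*. Let $\xi_i$ be the score of the $i$th *input* sample in the direction $W$.

The output has to track $\Theta$, so integrating by parts in $\Theta$ gives $\sum_i\xi_i\gtrsim d^2\sqrt n$. The output also has to ignore $J$. By the heat equation, the score of the $i$th sample with respect to $J$, in the direction $W\otimes W$, is proportional to $\xi_i^2$ minus a term of order $d^2$. Integrating by parts in $J$ then gives $\sum_i\xi_i^2\lesssim d^2(N+d^{3/2})$. By Cauchy–Schwarz, the two estimates are compatible only if $N\gtrsim d\sqrt n$. The full proof is in Appendix D.

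## 3 Applications: Least squares and sketching by row sampling

Theorem 1 transfers any high-probability guarantee from Gaussian data to $\mathcal P(\kappa,M)$. We give two examples.

### 3.1 Misspecified least squares

**Corollary 6.** *Suppose that the law of $(a,b)\in\mathbb R^p\times\mathbb R$ lies in $\mathcal P(\kappa,M)$, with $d=p+1$, and let $n>d$. The output of Theorem 1 can be coupled to agree, with probability at least $1-\delta$, with $n$ samples from the model*
$$x\sim\mathcal N(0,\mathbb E[aa^\top]),\qquad y=x^\top w^*+\xi,\qquad \xi\sim\mathcal N(0,L(w^*))\text{ independent of }x.$$
*Consequently, the classical $t$ and $F$ confidence sets for $w^*$ have coverage within $\delta$ of nominal. Moreover, up to total variation $\delta$, the least squares estimate $\hat w$ satisfies*
$$\frac{L(\hat w)-L(w^*)}{L(w^*)}\ \sim\ \frac{\chi^2_p}{\chi^2_{n-p+1}},$$
*where the two chi-squared variables are independent.*

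*Proof.* Under the Gaussian law with the second moments of $(a,b)$, the residual at $w^*$ is uncorrelated with the covariates, hence independent of them. The other statements are standard facts about the Gaussian linear model. ∎

The ratio on the right has mean $p/(n-p-1)$. This is the expression that [10] recovers approximately for Leverage Score Sparsified (LESS) embeddings. Here we obtain its whole law, and for Hanson–Wright data with $n=2d$ we need only $\tilde O(d^{3/2})$ samples.

Normal approximations for $w^*$ under misspecification, such as [9], have polynomially small coverage error. Ours costs only a polylogarithmic factor in $1/\delta$, although the width of our intervals scales with $n^{-1/2}$ instead of $N^{-1/2}$.

### 3.2 Gaussian sketches from few rows

Call a matrix $A\in\mathbb R^{T\times d}$ *regular* if the law of a uniformly random row lies in $\mathcal P(4,C\sqrt d)$. A Gaussian sketch of $A$ is $GA$, where $G$ is an $n\times T$ standard Gaussian matrix.

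**Corollary 7.** *Let $C\le d\le n\le d^2$, and let $T$ be sufficiently large. To produce a matrix within total variation $1/4$ of $GA$ for every regular $A$, it is necessary and sufficient to read $\tilde\Theta(d\sqrt n)$ rows. The lower bound allows the rows to be chosen adaptively.*

By comparison, a LESS embedding samples about $nd$ rows. The proof is in Appendix E.

## 4 Key technical result: An exact delta method

The algorithm passes through an intermediate object. An *observation* of a $d\times d$ matrix $\Delta$ with *precision* $\tau$ is a random matrix $\Delta+\tau^{-1/2}Z$, where $Z$ has independent standard Gaussian entries.

Relative to $\Delta=0$, such an observation has Kullback–Leibler divergence $\tau\|\Delta\|_F^2/2$. A sample from $\mathcal N(0,I+\Delta)^{\otimes n}$ has divergence about $n\|\Delta\|_F^2/4$. This suggests that precision $n/2$ is worth $n$ Gaussian samples. The next theorem shows that it nearly is, as soon as $n$ exceeds $d$ by a polylogarithmic factor.

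**Theorem 8.** *Let $\ell\ge1$ and $\epsilon\in(0,1/2]$. There is a randomized map with the following property. For every symmetric $\Delta$ with $\|\Delta\|\le\epsilon/(400\ell)$, it turns an observation of $\Delta$ with precision*
$$\tau=(1+C\epsilon)\,\frac n2+\frac{C\ell^5d}{\epsilon^2}$$
*into a matrix within total variation $\mathrm{poly}(n,d,\ell,1/\epsilon)\,e^{-\ell}$ of $\mathcal N(0,I+\Delta)^{\otimes n}$.*

The proof, in Appendix C, has two parts. First, a short linear recursion turns an observation of a matrix $D$ into Gaussian samples with covariance $g(D)$, for an explicit polynomial $g$, and wastes almost no information. Second, we turn an observation of $\Delta$ into one of $D=g^{-1}(I+\Delta)$. Applying $g^{-1}$ to a noisy matrix would create bias and non-Gaussian noise. We instead run Horner's scheme with a fresh observation at each step, and add a term that makes the accumulated noise white.

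The observation itself comes from the following lemma, proved in Appendix B.

**Lemma 9.** *Let $\ell,R,\tau\ge1$, $\nu>0$ and $\epsilon\in(0,1/2]$. There is a randomized map with the following property. For every random vector $y\in\mathbb R^{q}$ with $\|y\|\le R$ and $\mathbb E[yy^\top]\preceq\nu I$, it turns*
$$N'\le(1+C\epsilon)\,\nu\tau+C\epsilon^{-3/2}\ell^2R\sqrt\tau$$
*independent copies of $y$ into a vector within total variation $C(N'+q)e^{-\ell}$ of $\mathcal N(\mathbb Ey,\,I/\tau)$.*

**Proof of Theorem 1.** Put $\ell=C\log(\kappa Mn/(\epsilon\delta))$. Call a quantity *negligible* if it is at most $\mathrm{poly}(\kappa,M,n,\ell,1/\epsilon)\,e^{-\ell}$. For large $C$, the negligible errors below sum to less than $\delta$.

*Truncation.* Condition $P$ on $\|z\|\le M\ell$. This changes the law of the input by at most $2Ne^{-\ell}$. It changes $\Sigma_P$ by a relative error $O(M^2\ell^2e^{-\ell})$, so by Fact 1 of Appendix A it changes the target negligibly. Conditioning multiplies variances by at most $(1-2e^{-\ell})^{-1}$. We may therefore assume that $\|z\|\le\bar M:=2M\ell$ almost surely, with $\kappa$ replaced by $(1+\epsilon)\kappa$.

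*Pilot estimate.* Let $\theta=\epsilon n^{-1/4}/(400\ell)$. Let $\hat\Sigma$ be the empirical second moment matrix of $C\bar M^2\ell/\theta^2$ samples. By Fact 3, except with negligible probability,
$$\hat\Sigma^{-1/2}\Sigma_P\hat\Sigma^{-1/2}=I+\Delta\qquad\text{with}\quad\|\Delta\|\le\theta .$$
Fix such a pilot estimate. For a fresh sample, write $x'=\hat\Sigma^{-1/2}x=Fz$, so that $FF^\top=I+\Delta$.

*Observation.* View $y=x'x'^\top-I$ as a vector in the Euclidean space of symmetric matrices. Then $\mathbb Ey=\Delta$ and $\|y\|_F\le R:=3\bar M^2$. For $\|B\|_F=1$,
$$\mathbb E\langle B,y\rangle^2=\mathrm{Var}(z^\top F^\top BFz)+\langle B,\Delta\rangle^2\le2(1+\epsilon)(1+\theta)^2\kappa+d\theta^2=:\nu .$$
Apply Lemma 9 with the precision $\tau$ of Theorem 8, and add independent antisymmetric Gaussian noise of the same variance. Up to negligible error, this is an observation of $\Delta$ with precision $\tau$.

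*Output.* Apply Theorem 8 and multiply the result on the right by $\hat\Sigma^{1/2}$. Up to negligible error, the output has law $\mathcal N(0,\Sigma_P)^{\otimes n}$, whichever pilot estimate was fixed.

*Sample count.* Since $d\le n$, we have $\tau\le C\ell^5n/\epsilon^2$. The pilot uses $O(M^2\ell^5\sqrt n/\epsilon^2)$ samples. The two terms in Lemma 9 satisfy
$$\nu\tau\le(1+C\epsilon)\kappa n+C\kappa\ell^5d/\epsilon^2+C\ell^3d\sqrt n,\qquad \epsilon^{-3/2}\ell^2R\sqrt\tau\le C\epsilon^{-5/2}\ell^{13/2}M^2\sqrt n .$$
Rescaling $\epsilon$ by a constant gives the stated bound. Every step consists of polynomially many matrix operations and scalar random draws. ∎

## 5 Background and related work

### 5.1 The concentration hierarchy

Following [10], a centered isotropic vector $z$ concentrates over a family $\mathcal F$ with constant $K$ if
$$\|f(z)-\mathbb Ef(z)\|_{\psi_2}\le K\|f\|_{\rm Lip}\qquad\text{for every }f\in\mathcal F .$$
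The four families considered there, from largest to smallest, are all Lipschitz functions, convex Lipschitz functions, the Euclidean functions $\|Bz\|$, and the linear functions $|v^\top z|$. The last condition amounts to sub-gaussianity.

The Hanson–Wright inequality states that
$$\Pr\{|z^\top Bz-\mathrm{tr}B|\ge t\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|B\|_F^2},\frac{t}{K^2\|B\|}\Big\}\Big).$$
It follows from convex concentration [1] and implies Euclidean concentration [23]. Corollary 4 shows that, for Gaussianization, this hierarchy has only two levels up to logarithmic factors. The gap lies between linear and Euclidean concentration.

### 5.2 Related work

**Sketching and central limit theorems.** The closest work is [10]. Kapralov, Potluru and Woodruff [15] approximate a Gaussian sketch in total variation by first hashing the entire matrix into $\tilde O(d^2\sqrt n/\delta)$ rows. Quantitative central limit theorems, such as [11] and the recent [19], bound the distance of a sum from a Gaussian by an inverse polynomial in the sample size. For sample covariance matrices, convergence in total variation requires $N\gg d^3$ even for Gaussian data [6, 13]. A Gaussianizer can do better because it may process the sample nonlinearly. We know of no earlier matching bounds for the classes in Corollary 4 beyond the Gaussian one.

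**Comparison of experiments.** Definition 1 bounds a deficiency in the sense of Le Cam [17]. Related total variation reductions appear in asymptotic equivalence [21], sample amplification [2], and average-case complexity [5, 20]. Our algorithm borrows several devices:

- Poisson sample sizes, from exact simulation [3];
- completion of the conditional variance, from martingale limit theory [4];
- approximation of a signed kernel by a probability kernel, as in [20];
- a recursion that discretizes Föllmer's drift [12], which also underlies the entropic bounds in [11].

**Fingerprinting.** The first integration by parts in our lower bound is the fingerprinting or score argument from differential privacy [7, 8, 14]. There, the opposing upper bound on the scores comes from the privacy assumption. We have no such assumption. The new step is to derive that upper bound from invariance to a high-dimensional nuisance parameter.

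The resulting rates are analogous. The privacy cost $d^2/\eta$ of estimating a covariance to Frobenius accuracy $\eta$ [14] formally equals $d\sqrt n$ at $\eta=d/\sqrt n$. Private Gaussian multi-sampling [24] is a complementary problem, in which the output must be private on all inputs but Gaussian only on Gaussian inputs.

## 6 Conclusions and open questions

For $n\ge d$, we determined the number of samples needed to produce a Gaussian design, up to logarithmic factors, throughout the concentration hierarchy. Above $n\approx d^2$ the conversion costs a factor $\kappa$. Below that point it costs a factor of about $d/\sqrt n$, even for nearly Gaussian data. We have not optimized the logarithms or the running time, and we do not settle the case $n<d$.

**Open question.** Our hard distributions have about $d^4$ free parameters. Linear images of vectors with independent sub-gaussian entries form a much more structured class. Does that class admit a Gaussianizer with $N=\tilde O(n)$ for all $n\ge d$, and can it run in polynomial time?

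## Appendix A. Notation and preliminaries for the proofs

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\phi,\Phi$ for the standard Gaussian density and distribution function. The letters $G,Z,Z',Z_j$ denote independent standard Gaussian matrices of the appropriate size. Running times refer to real arithmetic, with matrix square roots and standard scalar random draws as primitives.

**Fact 1 (Pinsker's inequality for Gaussians).** If $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\le\theta\le1/2$, then
$$d_{\rm tv}\big(\mathcal N(0,\Sigma)^{\otimes n},\mathcal N(0,\Sigma')^{\otimes n}\big)\le\theta\sqrt{nd}.$$
Also, $d_{\rm tv}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|$.

**Fact 2 (Gaussian singular values).** For an $n\times d$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt n+\sqrt d+t$ and $\sigma_{\min}\ge\sqrt n-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$.

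**Fact 3 (Matrix Chernoff [22]).** Let $Q$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$. For $\epsilon\in(0,1]$,
$$\Pr\big\{\|Q\|>(1+\epsilon)\|\mathbb EQ\|+b\ell/\epsilon\big\}\le qe^{-\ell}.$$
The same holds for compound Poisson sums, as limits of binomial ones. If $\mathbb EQ=I$ and $\theta\le1$, then also $\Pr\{\|Q-I\|>\theta\}\le2qe^{-\theta^2/(3b)}$.

**Fact 4 (Strong log-concavity [18]).** Suppose that $z$ has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq aI$. Then $\mathrm{Var}f(z)\le a^{-1}\mathbb E\|\nabla f(z)\|^2$, and $z$ has Lipschitz concentration with constant $C/\sqrt a$.

## Appendix B. From data to an observation: Proof of Lemma 9

The estimator is a sample mean plus Gaussian noise that completes its empirical covariance to $I/\tau$. A small fraction of the samples receive random weights, which cancel the remaining non-Gaussianity.

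**The weights.** Set
$$s=C_1\ell^{3/2}/\epsilon,\qquad\rho=1/s,\qquad\Lambda=s^2/\epsilon,$$
where $C_1$ is a large constant. Let $\phi_\rho$ be the density of $\mathcal N(\rho,1-\rho^2)$. Define the signed density
$$p(a)=\phi(a)+\Lambda\big[(1+\rho a)\phi(a)-\phi_\rho(a)\big],\tag{1}$$
which has integral $1$. On the interval $|a|\le2\sqrt\ell$,
$$\log\frac{\phi_\rho(a)}{\phi(a)}=-\frac12\log(1-\rho^2)+\frac{2\rho a-\rho^2a^2-\rho^2}{2(1-\rho^2)}=\rho a-\frac{\rho^2a^2}2+O(\rho^3\ell^{3/2}).$$
Hence $\phi_\rho(a)/\phi(a)=1+\rho a+O(\rho^3\ell^{3/2})$ there. Since $\Lambda\rho^3\ell^{3/2}=1/C_1$, we get $\phi/2\le p\le3\phi/2$ on this interval.

Outside the interval, $|p|$ has integral at most $C\Lambda e^{-\ell}$. So the normalized restriction $\tilde p$ of $p$ to the interval is a probability density, can be sampled by rejection, and satisfies
$$\|\tilde p-p\|_1\le C\Lambda e^{-\ell}.\tag{2}$$

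**The procedure.** Put
$$\lambda=(1+\epsilon)^2\nu\tau+2sR\sqrt{\ell\tau/\epsilon},\qquad b=s^2R^2/\lambda^2 .$$
Start from $(S,Q)=(0,0)$ and run two independent Poisson clocks on $[0,1]$. Whenever one rings, draw a fresh $y$, set $v=y/\lambda$, and update:

- for the clock of rate $\lambda$: $(S,Q)\leftarrow(S+v,\ Q+vv^\top)$;
- for the clock of rate $\lambda/\Lambda$: $(S,Q)\leftarrow(S+asv,\ Q+s^2vv^\top)$, with a fresh $a\sim\tilde p$.

Abort as soon as $\|Q\|>1/\tau-2b$. Otherwise, at time $1$, output $S+(I/\tau-Q)^{1/2}g$ with $g$ standard Gaussian.

**Abort probability and sample count.** Without aborting, the final $Q$ is a compound Poisson sum of matrices of norm at most $b$. Its mean is at most $(1+\epsilon)(\nu/\lambda)I$. The choice of $\lambda$ gives
$$(1+\epsilon)^2\nu/\lambda+b\ell/\epsilon+2b\le1/\tau .$$
By Fact 3, the abort probability is at most $qe^{-\ell}$.

The number of rings exceeds $N'=(1+\epsilon)^2\lambda+\ell/\epsilon$ with probability at most $e^{-\ell}$. Capping the number of samples at $N'$ therefore adds at most $e^{-\ell}$ to the error, and $N'$ obeys the stated bound.

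**The law of the output.** Let $\mu=\mathbb Ey$, fix a measurable $f:\mathbb R^q\to[0,1]$, and define
$$F(t,S,Q)=\mathbb E_g\,f\big(S+(1-t)\mu+(I/\tau-Q)^{1/2}g\big).$$
Up to and including the abort time, $I/\tau-Q\succeq bI$. So $F$ is smooth in $(t,S)$ with bounded derivatives.

Fix a state before the abort time and a value of $v$, and put
$$H(a)=F(t,\ S+asv,\ Q+s^2vv^\top)\in[0,1].$$
Splitting off a Gaussian component in the direction $v$ gives
$$F(t,S,Q)=\int H\phi,\qquad \langle v,\nabla_SF\rangle=\rho\int H(a)\,a\,\phi(a)\,da,\qquad F(t,S+v,Q+vv^\top)=\int H\phi_\rho .$$
Also $\partial_tF=-\langle\mu,\nabla_SF\rangle=-\lambda\,\mathbb E_v\langle v,\nabla_SF\rangle$. By (1), the drift of $F$ along the process is
$$\lambda\,\mathbb E_v\int H\Big[-\rho a\phi+(\phi_\rho-\phi)+\frac{\tilde p-\phi}{\Lambda}\Big]=\frac\lambda\Lambda\,\mathbb E_v\int H\,(\tilde p-p).$$
By (2), this is at most $C\lambda e^{-\ell}$ in absolute value.

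Apply Dynkin's formula up to the earlier of the abort time and time $1$. The initial value of $F$ is the mean of $f$ under $\mathcal N(\mu,I/\tau)$. If there is no abort, its final value is the conditional mean of $f$ at the output. So the two means differ by at most $C(\lambda+q)e^{-\ell}$, uniformly in $f$. ∎

## Appendix C. The exact delta method: Proof of Theorem 8

We use two exact operations on an observation $O=D+\tau^{-1/2}Z$.

*Splitting.* If $\tau=\tau'+\tau''$, then
$$O+\sqrt{\tfrac{\tau''}{\tau\tau'}}\,Z'\qquad\text{and}\qquad O-\sqrt{\tfrac{\tau'}{\tau\tau''}}\,Z'$$
are independent observations with precisions $\tau'$ and $\tau''$. Thus precision is a budget that can be divided among the steps of an algorithm.

*Noisy multiplication.* Let $X$ be a known matrix, independent of $O$, with $\|X\|^2\le\eta^2\tau$. Given $X$, the matrix
$$XO+(\eta^2I-XX^\top/\tau)^{1/2}Z'$$
has the law of $XD+\eta Z$. So sampling $XD+\eta Z$ costs precision $\|X\|^2/\eta^2$.

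Below we allot precision according to a deterministic bound on $\|X\|$, and abort if the bound fails. The algorithm then follows the ideal recursion exactly until it aborts.

**Step 1: a recursion that produces Gaussian samples.** Let $k=\lceil1/\epsilon\rceil\ge2$, and let $D$ be symmetric with $\|D\|\le\epsilon/2$. Define $n\times d$ matrices by
$$X_1=Z_1/\sqrt k,\qquad X_{j+1}=X_j+\tfrac1k\big(X_jD+\sqrt k\,Z_{j+1}\big),\quad 1\le j<k .$$
The rows of $X_j$ are independent centered Gaussians with covariance
$$\frac1k\sum_{i<j}(I+D/k)^{2i}\preceq\frac jke^{\epsilon}I .$$
In particular,
$$X_k\sim\mathcal N(0,g(D))^{\otimes n},\qquad g(w)=\frac1k\sum_{i=0}^{k-1}(1+w/k)^{2i}.$$

By Fact 2, $\|X_j\|^2\le\frac jke^{\epsilon}(\sqrt n+\sqrt d+\sqrt{2\ell})^2$ for all $j$, except with probability $ke^{-\ell}$. Step $j$ costs this bound divided by $k$. Since $\sum_{j<k}j/k^2\le1/2$, the recursion needs one observation of $D$ with precision
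$$\tau_1=\tfrac12e^{\epsilon}\big(\sqrt n+\sqrt d+\sqrt{2\ell}\big)^2\le(1+C\epsilon)\frac n2+\frac{C(d+\ell)}\epsilon .$$

**Step 2: inverting $g$.** We have $g(0)=1$, $g'(0)=1-1/k\ge1/2$, and $|g|\le e^2$ on the complex unit disc. Cauchy's estimates give
$$|g(w)-1-g'(0)w|\le|w|/4\qquad\text{on the circle }|w|=1/40 .$$
By Rouché's theorem, for $|x|<1/160$ the equation $g(w)=1+x$ has a unique, simple root $h(x)$ inside that circle.

Thus $h$ is analytic on the disc of radius $r_0=1/200$, has real Taylor coefficients $h_j$, and satisfies
$$h(0)=0,\qquad h_1=\frac k{k-1}\le1+2\epsilon,\qquad |h_j|\le r_0^{-j},\qquad|h(x)|\le|x|/r_0 .$$
The matrix $D=h(\Delta)$ has $\|D\|\le\epsilon/2$ and $g(D)=I+\Delta$. It remains to produce an observation of $h(\Delta)$ with precision $\tau_1$.

**Step 3: observing the nonlinear part.** Write $h(x)=h_1x+u(x)$. We first produce an observation of $u(\Delta)$ with the higher precision $\tau_1/\epsilon$. Put
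$$r=r_0\epsilon/\ell,\qquad Y=\Delta/r,\qquad L=\lceil2\ell\rceil,\qquad\eta^2=\frac1{2L},$$
so that $\|Y\|\le1/2$. Consider the power series
$$b(x)=\sqrt{\tau_1/\epsilon}\;u(rx)=\sum_jb_jx^j,\qquad c(x)=\Big(1-\eta^2\sum_{j<L}x^{2j}\Big)^{1/2}=\sum_jc_jx^j .$$
The bounds on $h_j$ and the binomial series give
$$\|b\|_1:=\sum_j|b_j|\le2\sqrt{\tau_1/\epsilon}\,(\epsilon/\ell)^2,\qquad\sum_j|c_j|\le2 .$$

Draw one $d\times d$ standard Gaussian matrix $G$. Using noisy multiplication by $Y$, compute
$$V_L=b_LI+c_LG,\qquad V_j=(V_{j+1}Y+\eta Z_j)+b_jI+c_jG,\quad j=L-1,\dots,0 .$$
Writing $b_{\le L}$ and $c_{\le L}$ for the truncated series, we obtain
$$V_0=b_{\le L}(Y)+G\,c_{\le L}(Y)+\eta\sum_{j<L}Z_jY^j .$$
This matrix has independent Gaussian rows, with common covariance
$$c_{\le L}(Y)^2+\eta^2\sum_{j<L}Y^{2j}=I+O(2^{-L}).$$
Its mean is within $\|b\|_12^{-L}$ of $b(Y)$ in spectral norm. By Fact 1, $V_0$ is within total variation $C(d+\sqrt d\,\|b\|_1)e^{-\ell}$ of $b(Y)+Z$. After rescaling, this is the desired observation of $u(\Delta)$.

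To find its cost, let $B=2\sqrt d+\sqrt{2\ell}$. Except with probability $(L+1)e^{-\ell}$, the matrices $G$ and $Z_j$ all have norm at most $B$. Then $\|V_j\|\le\|b\|_1+4B$ for every $j$. One unit of precision for $Y$ costs $1/r^2$ units for $\Delta$. So the total cost is
$$\frac{L\,(\|b\|_1+4B)^2}{\eta^2r^2}\le C\epsilon\,\tau_1+\frac{C\ell^4(d+\ell)}{\epsilon^2}.$$

**Step 4: adding the linear part.** Take an independent observation of $\Delta$ with precision $h_1^2\tau_1/(1-\epsilon)$. Multiply it by $h_1$ and add the result of Step 3. The sum has mean $h(\Delta)$ and white noise of variance $(1-\epsilon)/\tau_1+\epsilon/\tau_1=1/\tau_1$, as required.

The total precision used is at most
$$(1+C\epsilon)\tau_1+\frac{C\ell^4(d+\ell)}{\epsilon^2}\le(1+C\epsilon)\frac n2+\frac{C\ell^5d}{\epsilon^2}.\qquad∎$$

## Appendix D. Lower bound: Proof of Theorem 2

Let $m=\lfloor d/2\rfloor$. It suffices to work in dimension $2m$: if $d$ is odd, append an independent standard Gaussian coordinate to the input and delete it from the output. We have $2m\le n\le9m^2$, and $m$ is large in terms of $\alpha$ and $\beta$.

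Let $\mathcal A$ be an $(N,n,1-\beta)$-Gaussianizer for $\mathcal G_\alpha$. We may assume that $N\le m\sqrt n$, since otherwise there is nothing to prove.

### D.1 The hard distributions

Let $\Theta\in\mathbb R^{m\times m}$ have independent standard Gaussian entries. Let $J$ be an independent random linear map on the symmetric $m\times m$ matrices, whose entries in an orthonormal basis are independent $\mathcal N(0,s^2)$. Here
$$s=\gamma m^{-3/2},\qquad\gamma=c_1\alpha,$$
and $c_1$ is a small constant. Such maps carry the Hilbert–Schmidt inner product. We also use the norm
$$\|J\|_\star=\sup_{\|u\|=\|w\|=1}\big|w^\top J[uu^\top]w\big|\ \le\ \|J\|_{\rm HS}.$$

The Gaussian process under this supremum has increments with standard deviation at most $2s(\|u-u'\|+\|w-w'\|)$. By Dudley's inequality and Gaussian concentration, there is an absolute $C_0\ge1$ such that
$$\Pr\{\|J\|_\star>j_0\}\le e^{-m},\qquad j_0:=C_0s\sqrt m=C_0\gamma/m .$$

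Call $J$ *admissible* if $\|J\|_\star<3j_0$. Put $\Gamma(u)=I+J[uu^\top]$ for admissible $J$, and $\Gamma(u)=I$ otherwise. Let $Q_{\Theta,J}$ be the law of $(u,v)$, where
$$u\sim\mathcal N(0,I_m)\text{ conditioned on }\|u\|\le2\sqrt m,\qquad r\mid u\sim\mathcal N(0,\Gamma(u)),\qquad v=\Theta u+r .$$
On the support, $\|\Gamma(u)-I\|\le12C_0\gamma\le1/2$. The second moment matrix of $(u,r)$ is block diagonal. Its blocks are $\sigma^2I$, where $\sigma^2=1-O(e^{-cm})$ does not depend on $J$, and $\bar\Gamma=\mathbb E\,\Gamma(u)$.

Let $P_{\Theta,J}$ be $Q_{\Theta,J}$ conditioned on $\|r\|\le3\sqrt m$, an event of probability at least $1-e^{-cm}$.

**Lemma 10.** *For all $\Theta$ and $J$, we have $P_{\Theta,J}\in\mathcal G_\alpha$.*

*Proof.* The pair $(u,r)$ is symmetric and is supported on a product of two balls. Up to a constant, its potential is
$$V(u,r)=\tfrac12\|u\|^2+\tfrac12r^\top\Gamma(u)^{-1}r+\tfrac12\log\det\Gamma(u).$$
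Differentiate along a unit direction $(a,e)$. For admissible $J$, we have $\dot\Gamma=J[ua^\top+au^\top]$ and $\ddot\Gamma=2J[aa^\top]$. Since $\|J[B]\|$ is at most $\|J\|_\star$ times the nuclear norm of $B$,
$$\|\Gamma-I\|=O(\gamma),\qquad\|\dot\Gamma\|=O(\gamma/\sqrt m),\qquad\|\ddot\Gamma\|=O(\gamma/m).$$
These bounds are trivial for other $J$, and they also hold for $H=\Gamma^{-1}$. As $\|r\|\le3\sqrt m$,
$$\ddot V=\|a\|^2+e^\top He+2e^\top\dot Hr+\tfrac12r^\top\ddot Hr+\tfrac12\mathrm{tr}\big(H\ddot\Gamma+\dot H\dot\Gamma\big)=1+O(\gamma).$$

By Cauchy–Schwarz, conditioning changes the second moment matrix of $(u,r)$ by $O(e^{-cm})$. So that matrix is $I+O(\gamma+e^{-cm})$. The whitened versions of $(u,v)$ and $(u,r)$ differ by an orthogonal map. Their Hessian therefore lies between $(1-\alpha)I$ and $(1+\alpha)I$, for small $c_1$ and large $m$. ∎

Since $N,n=O(m^2)$, replacing $P_{\Theta,J}$ by $Q_{\Theta,J}$ changes both the input law and, by Fact 1, the Gaussian target by an exponentially small amount. Hence, for all $\Theta,J$ and $X\sim Q_{\Theta,J}^{\otimes N}$,
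$$d_{\rm tv}\big(\mathcal A(X),\ \mathcal N(0,\Sigma_{Q_{\Theta,J}})^{\otimes n}\big)\le1-\tfrac34\beta.\tag{3}$$

### D.2 A test that Gaussian samples pass

For a matrix $[U,V]$ with two $n\times m$ blocks, define
$$\hat\Theta=V^\top U(U^\top U)^\dagger,\qquad W=\sqrt n\,(\hat\Theta-\Theta),\qquad\mathcal W[B]=WBW^\top .$$
Then $\mathcal W$ is a linear map on symmetric matrices, with $\|\mathcal W\|_{\rm HS}\le\|W\|_F^2$. For $A=C/\sqrt\beta$, consider the event
$$\mathcal E=\big\{\|W\|_F\le Am,\quad|\langle J,\mathcal W\rangle|\le Asm^2,\quad\|J\|_\star\le j_0\big\}.$$

**Lemma 11.** *If $(\Theta,J)$ is drawn from the prior and $[U,V]\sim\mathcal N(0,\Sigma_{Q_{\Theta,J}})^{\otimes n}$, then $\Pr(\mathcal E)\ge1-\beta/4$.*

*Proof.* The matrix $U$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $J$. Let $\Omega=n(U^\top U)^{-1}$. Since $n\ge2m$, Fact 2 gives $\|\Omega\|\le C$ except with probability $e^{-cm}$. Fix such a $U$.

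Given $J$, the matrix $W$ is distributed as $\bar\Gamma^{1/2}G\,\Omega^{1/2}$. So $\mathbb E\|W\|_F^2\le Cm^2$.

Next, $\langle J,\mathcal W\rangle=\sum J_{ab,cd}W_{ac}W_{bd}$ is a quadratic form in $W$ whose coefficient matrix has Frobenius norm $\|J\|_{\rm HS}$. Given $J$, its mean is $\langle J[\Omega],\bar\Gamma\rangle$, and its variance is at most $2\|\bar\Gamma\|^2\|\Omega\|^2\|J\|_{\rm HS}^2$. Moreover,
$$\mathbb E\|J\|_{\rm HS}^2\le s^2m^4,\qquad\mathbb E\|J[\Omega]\|_F^2\le s^2m^2\|\Omega\|_F^2\le Cs^2m^3,\qquad\|\bar\Gamma\|_F^2\le4m .$$
Therefore $\mathbb E\langle J,\mathcal W\rangle^2\le Cs^2m^4$. Markov's inequality and the tail bound for $\|J\|_\star$ finish the proof. ∎

From now on, $(\Theta,J)$ follows the prior, $X=(u_i,v_i)_{i\le N}\sim Q_{\Theta,J}^{\otimes N}$, and $[U,V]=\mathcal A(X)$. By (3) and Lemma 11, $\Pr(\mathcal E)\ge\beta/2$.

Let $\psi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Define the cutoff
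$$\chi=\psi\Big(\frac{\|W\|_F}{Am}\Big)\,\psi\Big(\frac{|\langle J,\mathcal W\rangle|}{Asm^2}\Big)\,\psi\Big(\frac{\|J\|_\star}{j_0}\Big).$$
Then $0\le\chi\le1$ and $\mathbb E\chi\ge\beta/2$.

### D.3 Two integrations by parts

Let $f(\Theta,J,X)$ be the joint density of the parameters and the input. Write $r_i=v_i-\Theta u_i$ and $\Gamma_i=\Gamma(u_i)$. For admissible $J$, up to terms that do not involve $\Theta$ or $J$,
$$\log f=-\frac{\|\Theta\|_F^2}2-\frac{\|J\|_{\rm HS}^2}{2s^2}-\frac12\sum_{i=1}^N\big(r_i^\top\Gamma_i^{-1}r_i+\log\det\Gamma_i\big).$$
Set $\xi_i=r_i^\top\Gamma_i^{-1}Wu_i$. Direct differentiation gives
$$\langle W,\nabla_\Theta\log f\rangle=\sum_i\xi_i-\langle W,\Theta\rangle,\tag{4}$$
$$\langle\mathcal W,\nabla_J\log f\rangle=\frac12\sum_i\big(\xi_i^2-u_i^\top W^\top\Gamma_i^{-1}Wu_i\big)-\frac{\langle J,\mathcal W\rangle}{s^2}.\tag{5}$$

The conditional law of the output given $X$ does not depend on $(\Theta,J)$. So we may fix the input and the output, integrate by parts in the parameters, and then average. With these fixed, $\chi$ is a Lipschitz function of $(\Theta,J)$. Its support is compact and lies in the admissible region, where $f$ is smooth, so there are no boundary terms. All terms below are integrable, because $W$ is bounded on that support and the $r_i$ have finite second moments.

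**Integration in $\Theta$.** We have
$$\mathrm{div}_\Theta(\chi W)=-\sqrt n\,\big(m^2\chi+\langle W,\nabla_W\chi\rangle\big).$$
The arguments of the first two factors of $\chi$ are homogeneous in $W$, of degrees $1$ and $2$. Since $|t\psi'(t)|\le2$, we get $|\langle W,\nabla_W\chi\rangle|\le6$. Also
$$\mathbb E\,\chi|\langle W,\Theta\rangle|\le2Am\,\mathbb E\|\Theta\|_F\le2Am^2 .$$
The identity $\int\mathrm{div}_\Theta(\chi Wf)\,d\Theta=0$ and (4) now give, for large $m$,
$$\mathbb E\Big[\chi\sum_i\xi_i\Big]\ge\sqrt n\Big(\frac{\beta m^2}2-6\Big)-2Am^2\ge\frac\beta4\,m^2\sqrt n.\tag{6}$$

**Integration in $J$.** The direction $\mathcal W$ does not depend on $J$, so $\int\langle\mathcal W,\nabla_J(\chi f)\rangle\,dJ=0$. With (5), this reads
$$\mathbb E\Big[\chi\sum_i\xi_i^2\Big]=\mathbb E\Big[\chi\sum_iu_i^\top W^\top\Gamma_i^{-1}Wu_i\Big]+\frac2{s^2}\,\mathbb E\big[\chi\langle J,\mathcal W\rangle\big]-2\,\mathbb E\langle\mathcal W,\nabla_J\chi\rangle .$$
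All three integrands vanish unless $\|W\|_F\le2Am$. We bound them in turn.

- The first term is at most $8A^2m^2\,\mathbb E\|\sum_iu_iu_i^\top\|\le CA^2m^2(N+m)$. This uses Fact 2, since the $u_i$ are standard Gaussians conditioned jointly on an event of probability at least $1/2$.
- The second term is at most $4Am^2/s$, by the second factor of $\chi$.
- For the third term,
$$|\langle\mathcal W,\nabla_J\chi\rangle|\le\frac{\|\mathcal W\|_{\rm HS}^2}{Asm^2}+\frac{\|\mathcal W\|_\star}{j_0}\le\frac{CA^3m^2}s .$$

Since $m\le1/s$, we conclude that
$$\mathbb E\Big[\chi\sum_i\xi_i^2\Big]\le CA^3m^2\Big(N+\frac1s\Big).\tag{7}$$

**Conclusion.** By Cauchy–Schwarz, $\big(\mathbb E[\chi\sum_i\xi_i]\big)^2\le N\,\mathbb E[\chi\sum_i\xi_i^2]$. Substituting (6), (7) and the values of $A$ and $s$ yields
$$N\Big(N+\frac{m^{3/2}}\alpha\Big)\ge c\,\beta^{7/2}m^2n .$$
Both $N$ and $m^{3/2}$ are at most $m\sqrt n$, so the bracket is at most $2m\sqrt n/\alpha$. Hence $N\ge c\,\alpha\beta^{7/2}m\sqrt n$, which proves the theorem. ∎

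## Appendix E. Proofs of Proposition 3 and the corollaries

**Proof of Proposition 3.** By data processing, an $(N,n,\delta)$-Gaussianizer for a class containing $P$ and $P'$ forces
$$d_{\rm tv}(P^{\otimes N},P'^{\otimes N})\ge d_{\rm tv}\big(\mathcal N(0,\Sigma_P)^{\otimes n},\mathcal N(0,\Sigma_{P'})^{\otimes n}\big)-2\delta.\tag{8}$$

(a) We may assume that $\delta$ and $1/n$ are small. Under $P_p$, let the first coordinate equal $0$ with probability $1-p$ and be a random sign otherwise. Let the other coordinates be independent standard Gaussians. Then
$$\mathrm{Var}(z^\top Bz)=(1/p-1)B_{11}^2+2\big(\|B\|_F^2-B_{11}^2\big).$$
So $P_p\in\mathcal P(\kappa,M)$ whenever $p\ge p_0:=1/(2\kappa+1)$.

Compare $p_0$ with $p_1=p_0(1+\sqrt{2/n})$. Threshold the sum of squared first coordinates at $n(p_0+p_1)/2$. By the Berry–Esseen theorem, the two Gaussian targets are at distance at least $2\Phi(1/2)-1-C/\sqrt n$.

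The inputs are at distance $d_{\rm tv}(\mathrm{Bin}(N,p_0),\mathrm{Bin}(N,p_1))$. This is attained on a half-line, because the likelihood ratio is monotone. For $\kappa n/2\le N\le\kappa n$, Berry–Esseen bounds it by
$$2\Phi(a/2)-1+C/\sqrt n,\qquad a=\frac{\sqrt N(p_1-p_0)}{\sqrt{p_0(1-p_0)}}=\sqrt{\frac N{\kappa n}} .$$
So (8) forces $a\ge1-C\delta-C/\sqrt n$. Smaller $N$ are excluded as well, since extra samples can be ignored.

(b) Let $t=C/\sqrt{nd}$. Gaussian targets whose covariances are multiples of $I$ in ratio $1+t$ are at distance at least $0.9$. For Gaussian inputs, Fact 1 and (8) give $t\sqrt{Nd}\ge0.4$, so $N\ge cn$.

For the sub-gaussian class, take $x=\sqrt S\,g$, where $g$ is standard Gaussian and $S\in\{1,2\}$ is independent of $g$. Compare $\Pr\{S=2\}=1/2$ with $\Pr\{S=2\}=(1+3t)/2$. The covariances are in ratio $1+t$, while the inputs are at distance at most $Ct\sqrt N$. So $N\ge cnd$. ∎

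**Proof of Remark 1.** The bound on $M$ is standard for sub-gaussian vectors, and follows from Borell's lemma for log-concave ones. We bound $\kappa$ case by case.

- *Hanson–Wright.* Integrating the tail bound gives $\kappa=O(1)$.
- *Log-concave.* A Poincaré constant $C_P$ gives $\mathrm{Var}(z^\top Bz)\le4C_P\|B\|_F^2$. Isotropic log-concave vectors have $C_P=O(\log2d)$ by [16].
- *Sub-gaussian.* We have $\mathbb E(z^\top Bz)^2\le(\mathbb E\|z\|^4\,\mathbb E\|Bz\|^4)^{1/2}\le Cd\|B\|_F^2$.
- *Euclidean concentration.* For a projection $\Pi$ of rank $k$, the variable $\|\Pi z\|^2$ has standard deviation $O(\sqrt k)$. Write a positive semidefinite $B$ as $\sum_k(\lambda_k-\lambda_{k+1})\Pi_k$, where $\Pi_k$ projects onto its top $k$ eigenvectors and $\lambda_{d+1}=0$. The standard deviation of $z^\top Bz$ is then at most
$$C\sum_k\lambda_k\big(\sqrt k-\sqrt{k-1}\big)\le C\sqrt{\log2d}\,\|B\|_F .$$
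A symmetric $B$ is handled through its positive and negative parts. ∎

**Proof of Corollaries 4 and 5.** In Corollary 4, the upper bounds follow from Theorem 1 and Remark 1, and from the identity map for Gaussians. By Fact 4 and [1], each class in the two middle rows contains $\mathcal G_{1/3}$, which contains the centered Gaussians. So Theorem 2 and Proposition 3(b) give the lower bounds.

For Corollary 5, Fact 4 shows that $\mathcal G_{1/3}\subseteq\mathcal P(3,C\sqrt d)$. Theorem 2 then gives the first limit. If $n\ge d^2\log^{15}d$, the second term in Theorem 1 is $o(n)$ for each fixed $\epsilon$. Together with Proposition 3(a), this gives the second limit. ∎

**Proof of Corollary 7.** A uniformly random row has second moment matrix $A^\top A/T$. For the upper bound, apply Theorem 1 to such rows and multiply the output by $\sqrt T$.

For the lower bound, fill $A$ with independent draws from $P\in\mathcal G_{1/3}$. By Chebyshev's inequality, the empirical second and fourth moments of $z$ converge as $T\to\infty$, uniformly in $P$. So does the empirical mean of $\exp(\|z\|/(C\sqrt d))$. Hence, with probability tending to one, $A$ is regular and the conditional law of $GA/\sqrt T$ is within $o(1)$ of $\mathcal N(0,\Sigma_P)^{\otimes n}$.

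Each row can be generated when it is first read. An algorithm that reads at most $N$ rows, adaptively or not, therefore yields an $(N,n,1/2)$-Gaussianizer for $\mathcal G_{1/3}$. Theorem 2 gives $N\ge cd\sqrt n$. ∎
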